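# Approximation Guarantees for Weak Agreement in Submodular Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osokin and Vetrov proved that the maximum of their submodular relaxation (SMR) dual satisfies a condition called weak agreement. We ask what weak agreement guarantees on its own, for $\mathcal P^n$ Potts energies with $K$ labels. In general it gives no approximation factor. However, under one explicit cap on each Lagrange multiplier, the lower bound at every weak agreement point is within a factor $n(H_{K-1}+\frac12)$ of the minimum energy, where $H_j$ is the $j$-th harmonic number. This factor is exact for all $n$ and $K$. One sweep of coordinate ascent reaches such a point, and a labeling with the same guarantee can be read off from the minimum cuts. We also determine the exact factor for the stopping condition of clique-wise and tree-reweighted message passing. It equals $K-1$ for pairwise Potts models and is infinite for $n,K\ge3$.

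**Key words:** Markov random fields, MAP-inference, submodular relaxation, coordinate ascent, weak agreement, approximation ratio

## 1 Introduction

Many algorithms for MAP-inference in Markov random fields maximize a concave lower bound on the energy. Coordinate ascent is an attractive way to do this, since it is monotone and needs no step sizes. But the bound is non-smooth, so the ascent may stop far from the maximum.

For clique-wise decomposition (CWD) [4] and tree-reweighted message passing (TRW) [5], the stopping points are described by arc consistency and weak tree agreement [5, 6, 7, 8]. These conditions imply optimality in special cases, notably binary pairwise energies [9] and submodular energies [6]. For the multi-label Potts model we know of no earlier approximation guarantee at such points.

Submodular relaxation [1, 2, 3] has one multiplier per node and its own stopping condition, weak agreement. Osokin and Vetrov [1] prove that this condition is necessary for optimality and use it to extract a labeling heuristically. They also warn that coordinate-wise optima can be arbitrarily poor, and choose a general non-smooth solver instead.

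Other methods do have guarantees. For pairwise Potts energies, $\alpha$-expansion [10], its primal-dual versions [11] and LP rounding [12] give a factor 2. For cliques of order $n$, LP rounding gives a factor $n$ [13]. We do not improve these constants, and they say nothing about a point at which dual coordinate ascent stops.

Here we find the worst-case ratio of the minimum energy to the lower bound at such points, for $\mathcal P^n$ Potts energies [14]:

| Stopping condition | $n=2$ | $n\ge3,\ K\ge3$ |
|---|---|---|
| SMR, weak agreement | $\infty$ | $\infty$ |
| SMR, weak agreement with capped multipliers | $2H_{K-1}+1$ | $n(H_{K-1}+\frac12)$ |
| CWD and TRW, arc consistency | $K-1$ | $\infty$ |

All entries are exact. For robust $\mathcal P^n$ Potts potentials [15] with a fixed truncation fraction, we obtain a factor $O(\log K)$ that does not depend on the order.

Two ingredients are classical. Our sweep is the dual ascent used for covering problems [16]. Its usual analysis charges a node once for each tight set containing it, which gives a factor linear in $K$. (A greedy covering algorithm for the Potts model has a factor logarithmic in the number of nodes [17].) Our decoding uses a random order of the labels, as in min-wise hashing [18] and in [12]. The new step is to charge a node that lies in $a$ tight sets only $O(n\log(a+1))$ times.

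Section 2 defines the cap, the sweep and the decoding rule. Section 3 proves the guarantees for SMR, section 4 treats CWD and TRW, and section 5 concludes. The appendix contains the worst-case instance.

## 2 Submodular relaxation with capped multipliers

Let $(\mathcal V,\mathcal C)$ be a hypergraph with $2\le|c|\le n$ for all $c\in\mathcal C$, and let $\mathcal K=\{1,\dots,K\}$, $K\ge2$. We study the energy

$$E(X)=\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{c\in\mathcal C}w_c\,[\boldsymbol x_c\text{ is not constant}],\qquad \phi_i\ge0,\quad w_c>0. \tag{1}$$

Nonnegativity is the usual normalization for multiplicative guarantees. Put $E^*=\min E$. After its auxiliary variables are minimized out, the SMR lower bound of [1] is

$$D(\Lambda)=\min_{Y\in\{0,1\}^{\mathcal V\times\mathcal K}}\ \sum_{i,k}\phi_i(k)y_{ik}+\sum_c w_c\Big(1-\sum_k\prod_{i\in c}y_{ik}\Big)+\sum_i\lambda_i\Big(\sum_k y_{ik}-1\Big).$$

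Define the *cap* $u_i$ and the slack $\mu_i$ by

$$u_i=\sum_{c\ni i}\frac{w_c}{|c|},\qquad \mu_i=u_i-\lambda_i.$$

For $S\subseteq\mathcal V$ write $\mu(S)=\sum_{i\in S}\mu_i$ and $\phi(S,k)=\sum_{i\in S}\phi_i(k)$. Since $\sum_iu_i=\sum_cw_c$, we have

$$D(\Lambda)=\mu(\mathcal V)+\sum_k\min_{S\subseteq\mathcal V}h_k(S),\qquad h_k(S)=\phi(S,k)+g(S)-\mu(S), \tag{2}$$

where

$$g(S)=\sum_c w_c\Big(\frac{|S\cap c|}{|c|}-[c\subseteq S]\Big). \tag{3}$$

The function $g$ is nonnegative and submodular, with $g(\emptyset)=g(\mathcal V)=0$. Thus $h_k$ has a smallest minimizer $A_k$ and a largest minimizer $B_k$.

In this notation, *weak agreement* [1, definition 2] says that the sets $B_k$ cover $\mathcal V$ and the sets $A_k$ are pairwise disjoint. The right and left derivatives of (2) in $\mu_i$ are $1-\#\{k:i\in B_k\}$ and $1-\#\{k:i\in A_k\}$. Hence weak agreement points are exactly the coordinate-wise maxima of $D$.

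**Definition 1.** *A capped agreement point is a coordinate-wise maximum of $D$ on the set $\{\Lambda\le u\}$. Equivalently, $\mu\ge0$, the sets $B_k$ cover $\mathcal V$, and $\mu_i=0$ whenever $i$ lies in two of the sets $A_k$.*

Every weak agreement point with $\Lambda\le u$ is a capped agreement point.

**The sweep.** Start at $\Lambda=u$, where $\mu=0$ and all $h_k\ge0$. Visit each node $i$ once, in any order, and increase $\mu_i$ by its smallest min-marginal, $\min_k\min_{S\ni i}h_k(S)$.

The functions $h_k$ remain nonnegative and never increase, so a set of value zero keeps that value. Each visit puts $i$ in such a set, and is therefore an exact coordinate maximization. After $|\mathcal V|$ steps we have a weak agreement point with $\Lambda\le u$ and all $A_k=\emptyset$.

**Getting a labeling.** Fix a capped agreement point. Call the nodes of $A=\bigcup_kA_k$ *forced* and the nodes of $R=\mathcal V\setminus A$ *free*. A free node has a nonempty list $L_i=\{k:i\in B_k\}$, of size $a_i$.

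1. Give each forced node $i$ the smallest label $k$ with $i\in A_k$.
2. Draw one uniformly random order of $\mathcal K$, and give each free node the first label of its list.

Denote the result by $\hat X$. This is the initial labeling of [1, section 3.4] with two changes: forced labels take precedence, and the order is random.

## 3 Theoretical properties

We use two consequences of Definition 1. Evaluating (2) at the sets $A_k$, which overlap only where $\mu_i=0$, gives

$$D(\Lambda)=\mu(R)+\sum_k\big(\phi(A_k,k)+g(A_k)\big). \tag{4}$$

The inequality $h_k(B_k\setminus S)\ge h_k(B_k)$ gives

$$\mu(S)\ge\phi(S,k)+g(B_k)-g(B_k\setminus S)\qquad\text{for all }S\subseteq B_k. \tag{5}$$

### 3.1 $\mathcal P^n$ Potts

Put $\rho=n(H_{K-1}+\frac12)$ and $\rho_0=n(H_K-\frac12)$, so that $\rho-\rho_0=n(1-1/K)$.

**Theorem 1.** *At every capped agreement point of energy (1),*

$$D(\Lambda)\le E^*\le\mathbb E\,E(\hat X)\le\rho\,D(\Lambda).$$

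*If no node is forced, as happens after the sweep, $\rho$ can be replaced by $\rho_0$.*

*Proof.* Only the last inequality needs proof. Define

$$\psi(0)=0,\qquad \psi(a)=n\big(H_a-\tfrac12\big)\quad(a\ge1).$$

This function is increasing, and $1\le\psi(a)\le\rho_0$ for $1\le a\le K$. The ratio $\psi(a)/a$ is nonincreasing. Indeed, this amounts to $a/(a+1)\le H_a-\frac12$, which is an equality for $a=1$ and follows from $H_a\ge\frac32$ for $a\ge2$.

For free nodes put $\tau_i=\psi(a_i)/a_i$. For cliques put $m_c=\#\{k:c\subseteq B_k\}$. By (3), every $S\subseteq B_k$ satisfies

$$g(B_k)-g(B_k\setminus S)=\sum_cw_c\Big(\frac{|S\cap c|}{|c|}-[c\subseteq B_k]\,[c\cap S\ne\emptyset]\Big).$$

Apply (5) to $S=\{i\in B_k\cap R:\tau_i>s\}$, integrate over $s>0$, and sum over $k$:

$$\sum_{i\in R}\psi(a_i)\mu_i\ \ge\ \sum_{i\in R}\tau_i\sum_{k\in L_i}\phi_i(k)+\sum_{c:\,c\cap R\ne\emptyset}w_c\Big(\frac1{|c|}\sum_{i\in c\cap R}\psi(a_i)-m_c\max_{i\in c\cap R}\tau_i\Big). \tag{6}$$

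Since $\mu\ge0$, the left side is at most $\rho_0\,\mu(R)$. Since $m_c\le a_i$ for $i\in c\cap R$, we also have $m_c\max_{i\in c\cap R}\tau_i\le\psi(m_c)$.

Multiply (4) by $\rho$ and use (6) to bound $\rho\mu(R)$ from below. We compare the result with $\mathbb E\,E(\hat X)$ term by term.

The label of a free node is uniform on its list, and $\tau_i\ge1/a_i$. So its expected unary cost is covered by (6). The unary costs of forced nodes are covered by $\sum_k\phi(A_k,k)$.

Let $P_c$ be the probability that $\hat X$ is not constant on $c$. If $c\subseteq A$ and $P_c>0$, some $A_k$ contains a nonempty proper part of $c$. The clique then contributes at least $\rho w_c/n\ge w_c$ to $\rho g(A_k)$.

If $c$ meets $R$, it contributes at least $w_c|c\cap A|/|c|$ to $\sum_kg(A_k)$. Its total contribution is therefore at least $w_c\beta_c$, where

$$\beta_c=\frac1{|c|}\Big(\sum_{i\in c\cap R}\big(\psi(a_i)-\psi(m_c)\big)+|c\cap A|\,\big(\rho-\psi(m_c)\big)\Big).$$

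All summands are nonnegative. We check that $\beta_c\ge P_c$ in four cases.

1. *$c\subseteq R$ and $m_c=0$.* Then $\beta_c\ge\psi(1)\ge1$.
2. *$c\subseteq R$ and $m_c\ge1$.* The lists in $c$ have $m_c$ common labels. If every node of $c$ receives a common label, they all receive the same one. Hence
$$P_c\le\sum_{i\in c}\Big(1-\frac{m_c}{a_i}\Big)\le\sum_{i\in c}(H_{a_i}-H_{m_c})\le\beta_c.$$
3. *$c$ meets $A$ and $m_c<K$.* Then $\rho-\psi(m_c)\ge n$, so $\beta_c\ge1$.
4. *$c$ meets $A$ and $m_c=K$.* Then $\beta_c\ge|c\cap A|(1-1/K)$. This is at least 1 if $c$ has two forced nodes. If it has one, then $P_c=1-1/K$, because all its free nodes receive the first label of the random order.

This proves the bound with $\rho$. If $A=\emptyset$, then $D(\Lambda)=\mu(R)$ and only cases 1 and 2 occur, so (6) gives the bound with $\rho_0$. ∎

The order can be chosen deterministically by conditional expectations. Given a prefix of the order, a set $T$ of still unlabeled nodes receives the common label $k$ with probability $[k\in\bigcap_{i\in T}L_i]/|\bigcup_{i\in T}L_i|$. Thus the required expectations are computable in polynomial time.

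**Theorem 2.** *For all $n,K\ge2$ there is an energy (1) with a weak agreement point $\Lambda\le u$ such that $D(\Lambda)=1$ and $E^*=\rho$. For $K\ge3$ there is also an energy on which the sweep, in a suitable order, ends with $D(\Lambda)=1$ and $E^*=\rho_0$.*

The proof is in the appendix.

### 3.2 Robust $\mathcal P^n$ Potts

The factor $n$ is large when cliques are superpixels. It disappears for the robust potentials of [15],

$$\phi_c(\boldsymbol x_c)=w_c\min\Big(1,\ \frac{|c|-\max_k\#\{i\in c:x_i=k\}}{Q_c}\Big),\qquad 0<Q_c\le|c|/2.$$

For these, SMR replaces $[c\subseteq S]$ in (3) by $\max(0,1-|c\setminus S|/Q_c)$ [3]. With $s=|S\cap c|/|c|$, the term of $g$ belonging to $c$ becomes

$$g_c(S)=w_c\min\big(s,\ (1-s)(|c|/Q_c-1)\big)\ \ge\ w_c\,s(1-s). \tag{7}$$

This term is nonnegative and submodular, and it vanishes at $s=0$ and $s=1$. So the cap, the sweep, the decoding rule and relations (4), (5) carry over unchanged.

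**Theorem 3.** *Suppose $|c|/Q_c\le\kappa$ for all $c$. At every capped agreement point,*

$$\mathbb E\,E(\hat X)\le\big(1+2\kappa(1+H_{K-1})\big)\,D(\Lambda).$$

*Proof.* Let $k_1,\dots,k_K$ be the random order, and put $U_t=A\cup B_{k_1}\cup\dots\cup B_{k_t}$, with $U_0=A$. The free nodes labeled $k_t$ form the set $S_t=B_{k_t}\setminus U_{t-1}$. By (5) and submodularity,

$$\mu(S_t)-\phi(S_t,k_t)\ge g(B_{k_t})-g(B_{k_t}\cap U_{t-1})\ge g(U_t)-g(U_{t-1}).$$

Sum these inequalities and use (4), $\mu\ge0$ and $g(A)\le\sum_kg(A_k)$. For every $t$ we get

$$\sum_{i\in U_t}\phi_i(\hat x_i)+g(U_t)\le D(\Lambda). \tag{8}$$

Taking $t=K$ shows that the total unary cost is at most $D(\Lambda)$.

Say that a set separates two nodes if it contains exactly one of them. We claim that

$$\Pr(\hat x_i\ne\hat x_j)\le\sum_k[A_k\text{ separates }i,j]+\sum_{t=1}^{K-1}\frac1t\Pr(U_t\text{ separates }i,j). \tag{9}$$

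If one of the nodes is forced and their labels differ, some $A_k$ separates them. Now suppose both are free. Let $\mathcal F_t$ be the event that $\{k_1,\dots,k_t\}$ contains exactly one label of $L_i\cup L_j$, and that this label lies in only one of the two lists. Given $\mathcal F_t$, that label equals $k_t$ with probability $1/t$. Hence $\Pr(\hat x_i\ne\hat x_j)=\sum_t\Pr(\mathcal F_t)/t$. On $\mathcal F_t$ the set $U_t$ separates $i$ and $j$, which is impossible for $t=K$. This proves (9).

Let $s_k$ be the fraction of $c$ labeled $k$. Then

$$\phi_c(\hat{\boldsymbol x}_c)\le\kappa w_c\big(1-\max_ks_k\big)\le\kappa w_c\Big(1-\sum_ks_k^2\Big)=\frac{\kappa w_c}{|c|^2}\sum_{i,j\in c}[\hat x_i\ne\hat x_j].$$

By (7), a set $S$ separates at most a fraction $2g_c(S)/w_c$ of these ordered pairs. By (9), (4) and (8), the expected cost of all cliques is therefore at most

$$2\kappa\Big(\sum_kg(A_k)+\sum_{t=1}^{K-1}\frac{\mathbb E\,g(U_t)}t\Big)\le2\kappa(1+H_{K-1})D(\Lambda).\qquad∎$$

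Taking $Q_c=1$ in Theorem 2 shows that the order $\kappa\log K$ cannot be improved.

### 3.3 Necessity of the modifications

**Proposition 1.** *Let $n=K=2$ and $0<\varepsilon<1$. Some energy has a weak agreement point with $\Lambda\le(1+\varepsilon)u$ and $D(\Lambda)=0<E^*$. Some energy has no weak agreement point with $\Lambda\le(1-\varepsilon)u$.*

*Proof.* Take the chain $1-2-3$ with edge weights 2 and unary potentials $(0,2)$, $(0,0)$, $(2,0)$. Then $E^*=2$. For $\mu=(-1,2,-1)$, both functions $h_k$ are nonnegative and $h_1(\{1,2\})=h_2(\{2,3\})=0$. This is a weak agreement point with $D=0$.

Attach a new leaf to each of nodes 1 and 3 by an edge of weight $W$. Give the leaves zero unary potentials and $\mu_i=0$. Each zero set above extends by its leaf, so weak agreement, $D$ and $E^*$ are preserved. Only nodes 1 and 3 exceed their caps. They have $\lambda_i=u_i+1$ and $u_i=1+W/2$, so a large $W$ proves the first claim.

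For the second claim, take one edge with zero unary potentials. If $\Lambda\le(1-\varepsilon)u$, then $\mu>0$, and so $A_1=A_2=\mathcal V$. ∎

The first example extends to any $K$ by adding expensive labels. This gives the first row of the table.

Both changes to the decoding rule are also needed. In the instance of the appendix, ignoring forced labels incurs an arbitrarily large unary cost.

To see that a fixed order fails, take the chain $1,\dots,K$ with edge weights 2, $\phi_j(k)=[k<j]+[j=K]$ and $\mu=(1,0,\dots,0)$. Here $A_k=\emptyset$, $B_k=\{1,\dots,k\}$ and $D(\Lambda)=E^*=1$. The natural order of the labels gives $x_j=j$, of energy $2K-1$, even though $\Lambda$ is a global maximum.

## 4 Comparison with clique-wise decomposition

Let $\phi_c$ denote the clique potentials of (1). The CWD bound depends on messages $\delta_{ci}:\mathcal K\to\mathbb R$:

$$C(\delta)=\sum_i\min_k\Big(\phi_i(k)+\sum_{c\ni i}\delta_{ci}(k)\Big)+\sum_c\min_{\boldsymbol x_c}\Big(\phi_c(\boldsymbol x_c)-\sum_{i\in c}\delta_{ci}(x_i)\Big).$$

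**Definition 2.** *The messages are arc-consistent if there are nonempty lists $L_i$ of minimizers of the node terms with the following property. For every $c$, $i\in c$ and $k\in L_i$, the clique term has a minimizer in $\prod_{j\in c}L_j$ with $x_i=k$.*

This is the condition at which min-marginal averaging stalls [6, 7]. Weak tree agreement [5] yields arc-consistent messages with the same bound: reparametrize each tree so that its minimum is the sum of its local minima (see [8]).

**Theorem 4.** *For arc-consistent messages on energy (1):*

*(a) If $n=2$, then $E^*\le(K-1)\,C(\delta)$. Giving every node the first label of its list in one random order achieves this bound in expectation.*

*(b) The factor $K-1$ is attained for every $K$.*

*(c) If $n,K\ge3$, it is possible that $C(\delta)=0<E^*$.*

For $K=2$, part (a) is the known exactness result [9].

*Proof.* (a) Shift the messages by constants so that every edge term has minimum zero. For an edge $ij$ of weight $w$, let $p$ and $q$ be its messages to $i$ and $j$. Let $\bar p$ and $\bar q$ be their averages over $L_i$ and $L_j$. Averaging each node term over its list gives

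$$C(\delta)=\sum_i\mathbb E\,\phi_i(\hat x_i)+\sum_{\text{edges}}(\bar p+\bar q).$$

It suffices to prove $\bar p+\bar q\ge wP/(K-1)$ for each edge, where $P=\Pr(\hat x_i\ne\hat x_j)$.

We have $p(k)+q(l)\le w[k\ne l]$. Call a pair in $L_i\times L_j$ tight if equality holds. Every label of either list occurs in a tight pair. If all tight pairs are diagonal, then $L_i=L_j$ and $\bar p+\bar q=0=P$.

Otherwise, take a tight pair with $k_0\ne l_0$. Move a constant between $p$ and $q$ so that $p(k_0)=w$ and $q(l_0)=0$. Then $p\le w$ and $q\le0$, so every off-diagonal tight pair has values $(w,0)$. In particular, $p=w$ on $L_i\setminus L_j$ and $q=0$ on $L_j\setminus L_i$.

A common label $k$ cannot have both $p(k)=w$ and $q(k)=0$. So $(k,k)$ is tight, and $-q(k)=p(k)\in[0,w]$.

By symmetry, assume $a=|L_i|\ge b=|L_j|$. Put $m=|L_i\cap L_j|$ and $\sigma=-\sum_{l\in L_j}q(l)$. Since $q(l_0)=0$, we have $\sigma\le w\min(m,b-1)$. Moreover,

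$$\bar p+\bar q=\frac{w(a-m)}a-\sigma\Big(\frac1b-\frac1a\Big).$$

If $m=b$, this is at least $w(a-b)/(ab)=wP/b$, and either $P=0$ or $b\le K-1$. If $m<b$, it is at least $w(1-m/b)\ge w/b$. In that case $L_i\ne\mathcal K$, so again $b\le K-1$.

(b) Identify the labels with $\mathbb Z_K$. Take the complete bipartite graph with unit weights on nodes $v_t$ ($t\ne0$) and $z_k$ ($k\in\mathbb Z_K$). Put $\phi_{v_t}=0$ and $\phi_{z_k}(x)=(K-1)[x=k]$.

If no $z_k$ takes label $k$, every $v_t$ disagrees with some neighbor. Hence $E^*\ge K-1$, and a constant labeling attains this value.

On the edge $v_tz_k$ use the messages $p(x)=[x\ne k+t]$ and $q=-p$. The edge term is nonnegative. It vanishes on the diagonal and on all pairs $(x,k+t)$. The node term of $v_t$ is constant and equals $K-1$. The node term of $z_k$ equals $-(K-2)$ for $x\ne k$ and 0 for $x=k$. So the lists $\mathbb Z_K$ and $\mathbb Z_K\setminus\{k\}$ satisfy Definition 2, and

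$$C(\delta)=(K-1)^2-K(K-2)=1.$$

(c) Take nodes $v,v'$ with list $\{1,2,3\}$. For $k=1,2,3$ take nodes $z_k,z'_k$ with list $\{1,2,3\}\setminus\{k\}$. Unary potentials are 0 on the lists and 1 elsewhere. Add the cliques $(z_k,z'_k,v)$ and $(z'_k,z_k,v')$ with unit weights. The hypergraph is connected and the lists have no common label, so $E^*>0$.

Write the list of $z_k$ as $\{\alpha,\beta\}$. In both of its cliques, send $[x=\alpha]$ to the first node, $-[x=\alpha]$ to the second, and 0 to the third. The messages cancel at every node. Each clique term is nonnegative and vanishes on constant labelings and on all labelings $(\alpha,\beta,x)$. Hence the messages are arc-consistent and $C(\delta)=0$. ∎

## 5 Conclusion

Weak agreement becomes a certificate of approximate optimality for $\mathcal P^n$ Potts energies once each multiplier is capped by its node's share of the clique weights. The exact factor is $n(H_{K-1}+\frac12)$, and no larger multiple of the cap gives a finite factor. Arc consistency loses a factor $K-1$ on pairwise models and gives no finite factor on high-order ones. So a single sweep over the $|\mathcal V|$ multipliers of SMR certifies a logarithmic factor that convergence of message passing alone does not.

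These are worst-case statements about stopping conditions. We have not determined whether a particular message schedule, started from zero, can reach the bad points of Theorem 4.

## Appendix: a worst-case instance for capped SMR

We prove Theorem 2. Fix any $M\ge\rho$.

**Nodes.** For each nonempty $T\subseteq\mathcal K$, create a *block* of $n-1$ nodes with unary potential $M[x\notin T]$. The blocks with $|T|=a$ form layer $a$. Layer $K+1$ consists of seeds $s_1,\dots,s_K$, where $s_k$ has unary potential $M[x\ne k]$. Let $N_a$ be the number of nodes in layer $a$.

**Cliques.** Each clique consists of a block, its *base*, and one more node, its *apex*.

- For $a<K$, level $a$ has a clique for each block $T$ with $|T|=a$ and each node of each block $T'\supset T$ with $|T'|=a+1$.
- Level $K$ has $K$ cliques, each with base $\mathcal K$ and a seed as apex.

Level 1 has total weight $2n$, and every other level has total weight $n$. Weights are equal within a level.

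**The minimum energy.** A labeling of energy less than $M$ pays no unary cost. Suppose a node of block $T'$ in layer $a+1\le K$ takes label $x$. It is the apex of $a+1$ cliques, and the one with base $T'\setminus\{x\}$ is not constant. At level $K$, at most one clique is constant. Therefore

$$E^*\ge\frac{2n}2+\sum_{a=2}^{K-1}\frac n{a+1}+n\Big(1-\frac1K\Big)=\rho. \tag{10}$$

**The multipliers.** Put $\mu_i=M+1/K$ on the seeds and $\mu_i=0$ elsewhere, so that $\Lambda\le u$.

Fix a label $k$. For each clique $c$, let $\pi_c$ be the uniform distribution on its base. The one exception is that $\pi_c$ is uniform on all of $c$ if the base is block $\{k\}$. Since $[c\subseteq S]\le\pi_c(S)$,

$$h_k(S)\ge\sum_{i\in S}r_i,\qquad r_i=\phi_i(k)-\mu_i+\sum_{c\ni i}w_c\Big(\frac1n-\pi_c(i)\Big). \tag{11}$$

An exceptional clique adds nothing to any $r_i$. Every other clique adds $w_c/n$ at its apex and subtracts the same amount, split evenly, from its base.

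Thus each level $a\ge2$ adds $1/N_{a+1}$ at every node of layer $a+1$ and subtracts $1/N_a$ at every node of layer $a$. Level 1 adds $1/N_2$ at a node of layer 2 whose block contains $k$, and $2/N_2$ at the other nodes of that layer. It subtracts $2/N_1\le1$ at the nodes of layer 1 outside block $\{k\}$.

Let $B$ consist of all seeds and all blocks $T$ with $k\in T$. The calculation above gives

$$r_{s_k}=-M,\qquad r_i=0\ \text{ on }B\setminus\{s_k\},\qquad r_i>0\ \text{ outside }B.$$

So $h_k\ge-M$. For both $S=\{s_k\}$ and $S=B$ we have $[c\subseteq S]=\pi_c(S)$ for every $c$, and hence $h_k(S)=-M$.

It follows that $A_k=\{s_k\}$ and $B_k=B$. The sets $A_k$ are disjoint and the sets $B_k$ cover $\mathcal V$, so weak agreement holds. By (2),

$$D(\Lambda)=K(M+1/K)-KM=1.$$

Theorem 1 and (10) now give $E^*=\rho$.

**The sweep.** Let $K\ge3$. Delete the seeds and level $K$. Put $\mu_i^\circ=1/N_K$ on layer $K$ and $\mu_i^\circ=0$ elsewhere. At $\mu^\circ$, inequality (11) again shows that $h_k\ge0$, with equality on the union of the blocks containing $k$.

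For a node $v$ of layer $K$ we have $h_k(\{v\})=1/N_K-\mu_v$. So a sweep that visits layer $K$ first raises each of these slacks to exactly $1/N_K$. After that, every node lies in a zero set, and nothing else changes. Thus $D(\Lambda)=1$.

Dropping the last term of (10) gives $E^*\ge\rho_0$, and Theorem 1 gives equality. ∎
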